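# THE PRICE OF RELAXING BALANCED LEAST SQUARES: MATCHING ERROR BOUNDS FOR SYSTEMS WITH NO MORE INPUTS THAN OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced least squares (BLS) estimates a linear system with Gaussian input and output noises through a semidefinite relaxation of the maximum likelihood (ML) problem. This paper determines how much accuracy the relaxation can lose. For $m\le n$ inputs, $n$ outputs and $N$ samples, with $n$ and $N/n$ growing, the answer is governed by $\mathcal E^*=\min\{n^2,\sqrt{nN}\}$. If every input direction receives a pilot energy much larger than $\mathcal E^*$, BLS is consistent in normalized spectral norm for every channel. For energies well above $n$ and well below $\mathcal E^*$, least squares (LS) is consistent, but BLS can fail on perfectly conditioned channels. With one weak pilot, a row of the estimate vanishes under the regression read-out and diverges under rank reduction, relative to its true size. For the regression read-out, the worst-case ratio of the squared error to the mean square error of LS is, with high probability, of order exactly $\mathcal E^*$. In particular, appending pilot-free observations can make BLS inconsistent while LS and exact ML remain consistent.

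**Index Terms**— Balanced Least Squares (BLS), Noisy Inputs, Semidefinite Programming (SDP), Lower Bounds, Pilot Energy.

## 1. INTRODUCTION

When the inputs of a linear system are noisy, both the mean and the covariance of the outputs carry information about the system response. For scalar outputs, the ML estimator that combines them can be computed efficiently [2–5]. For vector outputs, Vía and Santamaría [1] wrote the ML problem as a rank-constrained semidefinite program and dropped the rank constraint. They stated that the resulting BLS estimator is consistent in fixed dimensions and gave a sufficient condition for tightness. In their simulations with four inputs and four outputs, it outperformed LS.

This paper asks how far these conclusions extend. Let $\mathcal E$ be the pilot energy of the weakest input direction, measured relative to the input noise. For $m\le n$, LS is consistent as soon as $\mathcal E\gg n$. One might expect the same of BLS, which uses more information.

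We prove that, for $m\le n$ and growing $n$ and $N/n$, the relaxation needs in the worst case an energy of order

$$\mathcal E^*=\min\{n^2,\sqrt{nN}\},$$

and that any energy of larger order suffices. The same quantity is the worst-case factor by which the squared error of its regression read-out exceeds that of LS. Since $\mathcal E^*$ increases with $N$ up to $N=n^3$, additional observations can destroy the estimate. This happens even for the identity channel with white noises. For a single input and $N\ll n^3$, we also obtain the limit of the estimate in closed form.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|$ is the determinant. The first coordinate vector is $e_1$. The pair $(a,k)$ stacks $a\in\mathbb R^n$ on $k\in\mathbb R^m$, and the *graph* of an $m\times n$ matrix $B$ is the subspace $\{(a,Ba)\}$.

## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

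We observe $N$ independent samples of

$$y=H^T(x+\mathbf u)+\mathbf n, \tag{1}$$

where $H\in\mathbb R^{m\times n}$ is unknown and the pilots $x$ are known. The noises $\mathbf u$ and $\mathbf n$ are independent, zero-mean and Gaussian, with known covariances $C_u,C_n\succ0$. The pilots and outputs are the rows of $X$ and $Y$. **Throughout, $m\le n$ and $X$ has full column rank.**

Unless otherwise stated, we whiten both noises and rotate the inputs, so that $C_u=I$, $C_n=I$ and

$$D=X^TX/N=\operatorname{diag}(d_1,\dots,d_m),\qquad 0<d_1\le\dots\le d_m .$$

We set

$$\mathcal E=Nd_1,\qquad \varepsilon=\sqrt{n/N},\qquad W_0=I+H^TH .$$

Thus $W_0$ is the covariance of the total noise. The error of an estimate is measured by

$$\ell(\hat H)=\|(\hat H-H)W_0^{-1/2}\|,$$

and *consistent* means that $\ell\to0$ in probability. For channels of bounded norm, this is consistency in spectral norm.

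### 2.1. Least Squares (LS)

The LS estimate $L=(X^TX)^{-1}X^TY$ and its residual covariance $S=(Y-XL)^T(Y-XL)/N$ can be written as

$$L=H+D^{-1/2}\Gamma W_0^{1/2},\qquad S=W_0^{1/2}\Sigma W_0^{1/2}. \tag{2}$$

Here $\sqrt N\,\Gamma$ is an $m\times n$ standard Gaussian matrix, and $N\Sigma=G^TG$ for an $(N-m)\times n$ standard Gaussian matrix $G$. Our general bounds hold on the following events, whose probabilities do not depend on $H$ or $X$:

- $\mathcal A$: $\|\Gamma\|\le3\varepsilon$ and $\|\Sigma-I\|\le5\varepsilon$.
- $\mathcal B$: at least $n/6$ eigenvalues of $\Sigma$ exceed $1+\varepsilon$.

For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$ [6, Thm. II.13]. Taking $t=\sqrt n$ gives $\Pr(\mathcal A)\ge1-3e^{-n/2}$ for $N\ge400n$.

If $n\to\infty$ and $N/n\to\infty$, the spectral distribution of $(\Sigma-I)/\varepsilon$ converges to the semicircle law on $[-2,2]$ [7]. (The loss of $m$ degrees of freedom is negligible, since $m/N\le\varepsilon^2$.) This law gives mass $1/3-\sqrt3/(4\pi)>1/6$ to $(1,2]$, so $\Pr(\mathcal B)\to1$.

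On $\mathcal A$, eq. (2) gives the benchmark

$$\ell(L)\le3\sqrt{n/\mathcal E}. \tag{3}$$

### 2.2. Balanced Least Squares (BLS)

Let $R=[Y,\,-X]^T[Y,\,-X]/N$. For $v=(a,k)$ we have

$$v^TRv=a^TSa+\|D^{1/2}(k-La)\|^2. \tag{4}$$

The relaxation proposed in [1, eq. (10)] is

$$\underset{M}{\text{minimize}}\ \ \operatorname{tr}(RM)-\log|M_{11}|\qquad\text{subject to}\quad 0\preceq M\preceq I,\ \ \operatorname{tr}M=n, \tag{5}$$

where $M_{11}$ is the leading $n\times n$ block. The ML problem is obtained by restricting $M$ to orthogonal projectors onto graphs. We study two ways of reading an estimate from a solution $M$.

- The *regression read-out* is $\hat H^{R}=M_{21}M_{11}^{-1}$.
- The *principal component (PCA) read-out* $\hat H^{P}$ is the matrix whose graph is spanned by $n$ leading eigenvectors of $M$. This is how we interpret the rank reduction in [1, Sec. 4]. If that span is not a graph, all norms involving $\hat H^P$ are taken to be infinite.

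If $M$ has rank $n$, both read-outs equal the ML estimate.

**Remark 1 (Previous Results)** According to [1], (5) is consistent as $N\to\infty$ in fixed dimensions. It is also tight with probability one if $d_1$ has multiplicity at least $n$. The works [2–5] treat scalar outputs. We know of no earlier bound on the estimation error of (5) when the relaxation is not tight, or when $n$ grows.

Statistical failures of other semidefinite programs are known. Krauthgamer, Nadler and Vilenchik [8] proved one for sparse PCA. Zeng, Bako and Ozay [9] showed that a program for data-driven control returns a zero gain under noise. On the computational side, Shu [10] proved that the related unbalanced Procrustes problem is NP-hard. The failure studied here occurs on typical data from (1), in a regime where plain LS succeeds.

## 3. LIMITS OF THE BLS RELAXATION

### 3.1. Structure of the Solutions

Let $M$ solve (5), and define

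$$W=M_{11}^{-1},\qquad J=\begin{bmatrix}I\\0\end{bmatrix},\qquad \tilde H=MJW=\begin{bmatrix}I\\ \hat H^R\end{bmatrix}.$$

Taking a Schur complement, and using $M\preceq I$, we obtain

$$M=\tilde HW^{-1}\tilde H^T+\operatorname{diag}(0,Z),\qquad Z\succeq0,\qquad W\succeq\tilde H^T\tilde H. \tag{6}$$

The gradient of the cost at $M$ is $\Psi=R-\operatorname{diag}(W,0)$. Let $\psi_1\le\dots\le\psi_{n+m}$ be its eigenvalues. Since $D$ is a principal submatrix of $\Psi$, interlacing gives $\psi_{n+1}\ge d_1$.

By first-order optimality, $M$ minimizes $\operatorname{tr}(\Psi M')$ over all feasible $M'$. Ky Fan's principle (see [11]) then gives, for every $\lambda\in[\psi_n,\psi_{n+1}]$,

$$M=I\ \text{ on the eigenspaces of }\Psi\text{ below }\lambda,\qquad M=0\ \text{ on those above }\lambda. \tag{7}$$

Indeed, $\operatorname{tr}((\Psi-\lambda I)M')$ is at least the sum of the negative eigenvalues of $\Psi-\lambda I$. A rank-$n$ projector attains this value, and equality forces (7). In particular, $M$ commutes with $\Psi$.

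**Lemma 1 (Balance for Every Design)** Let $N\ge400n$. On $\mathcal A$,

$$-7\varepsilon\le\psi_1\le\psi_n\le7\varepsilon,\qquad W\preceq(1+13\varepsilon)W_0\preceq2W_0,\qquad \|D(\hat H^R-L)W^{-1/2}\|\le7\varepsilon .$$

**Remark 2 (What Is Being Balanced)** The lemma implies that the empirical residual covariance $\tilde H^TR\tilde H$ lies between $(1-7\varepsilon)W$ and $(1+7\varepsilon)W$, whether or not the relaxation is tight. However, $W$ may exceed the theoretical covariance $\tilde H^T\tilde H$. Our lower bound exploits this freedom.

### 3.2. Main Results

All proofs are given in Section 6. We begin with the guarantee.

**Theorem 1 (Upper Bound)** Let $m\le n$ and $N\ge400n$. On $\mathcal A$, for every channel and design,

$$\big\|(X^TX)^{1/2}(\hat H^R-H)W_0^{-1/2}\big\|^2\le144\,\mathcal E^*. \tag{8}$$

Hence $\ell(\hat H^R)\le12\sqrt{\mathcal E^*/\mathcal E}$. If $\mathcal E\ge144\,\mathcal E^*$, then also $\ell(\hat H^P)\le21\sqrt{\mathcal E^*/\mathcal E}$.

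For the lower bound we consider designs with one weak input. Let $h^T$, $(\hat h^R)^T$ and $(\hat h^P)^T$ be the first rows of $H$, $\hat H^R$ and $\hat H^P$. Define

$$\omega=1+\|H\|^2,\qquad \nu=[(I+HH^T)^{-1}]_{11},\qquad \beta=\frac{\omega\,\mathcal E}{\sqrt{nN}} .$$

Finally, let $e=(0,e_1)$ be the coordinate vector of the weak input, and let $F=I-2ee^T$.

**Theorem 2 (Collapse of a Weak Input)** There is an absolute constant $K\ge400$ with the following property. Suppose that $m\le n$, $n\ge K$, $N\ge Kn$, and

$$d_i\ge K\ \ (i\ge2),\qquad \nu\le n\varepsilon/K,\qquad \mathcal E\ge n,\qquad\beta\le1/8 .$$

Then, on $\mathcal A\cap\mathcal B$,

$$\|\hat h^R\|\le64\beta\sqrt\omega,\qquad \sqrt{1+\|\hat h^P\|^2}\ \ge\frac{\sqrt\omega}{32\beta},\qquad \|M-FMF\|_F\le\frac{91\beta}{\sqrt\omega}. \tag{9}$$

**Remark 3 (Scope and Mechanism)** Since $\nu\le1$, the condition on $\nu$ holds for *every* channel when $N\le n^3/K^2$.

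The intuition is as follows. A constant fraction of the eigenvalues of $\Sigma$ exceed one by about $\varepsilon$. The relaxation can fit all of them by inflating $W$, which removes an amount of order $n\varepsilon$ from the trace of $M$. This trace must be placed elsewhere, and the weak input is the cheapest place. At the true channel, its diagonal entry has only $\nu$ units of room below one, so it saturates.

**Remark 4 (Other Read-Outs)** The last bound in (9) gives a two-point argument, in the manner of Le Cam, against every stable read-out. Let $H'$ be $H$ with its first row negated. Let $O$ be the reflection of $\mathbb R^N$ along the first column of $X$. Then $OY$ is distributed as data from $H'$, and it replaces $R$ by $FRF$. The solution of (5) is almost surely unique (Section 6.1), so $M$ is replaced by $FMF$.

Now consider any read-out $M\mapsto\hat H$ that is $\Lambda$-Lipschitz from the Frobenius norm to the spectral norm. Under the hypotheses of Theorem 2, for one of the two channels its error is at least

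$$\|h\|-46\Lambda\beta/\sqrt\omega$$

with probability at least $\Pr(\mathcal A\cap\mathcal B)/2$. This does not cover procedures that return to the data, such as falling back on LS.

**Corollary 1 (Matching Bounds)** Let $m\le n$, $n\to\infty$ and $N/n\to\infty$.

(a) If $\mathcal E/\mathcal E^*\to\infty$, both read-outs are consistent, uniformly over channels and designs.

(b) Suppose that $n\le\mathcal E=o(\mathcal E^*)$ and $d_i\ge K$ for $i\ge2$. Take $H=\gamma[I_m,\,0]$ with $1+\gamma^2=\max\{2,K/(n\varepsilon)\}$. Then $\|\hat h^R\|/\|h\|\to0$ and $\|\hat h^P\|/\|h\|\to\infty$ in probability. Both read-outs are inconsistent, although LS is consistent if $\mathcal E/n\to\infty$.

(c) Measure errors in the original, unwhitened coordinates, and let $\mathrm{MSE}_{LS}$ be the expected squared Frobenius error of LS. For all noise covariances, designs and channels,

$$\|\hat H^R-H\|_F^2\le144\,\mathcal E^*\,\mathrm{MSE}_{LS}$$

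with probability tending to one. For an absolute constant $c>0$ and suitable covariances, designs and channels,

$$\|\hat H^R-H\|_F^2\ge c\,\mathcal E^*\,\mathrm{MSE}_{LS}$$

with probability tending to one. If $N\ge n^5$, the latter holds with $C_u=I$ and $C_n=I$.

**Lemma 2 (Exact ML Does Not Collapse)** Suppose that $m\le n$, $n\to\infty$, $N/n^2\to\infty$, $\mathcal E/n\to\infty$, and $d_i\ge1$ for $i\ge2$. Then every global maximizer of the likelihood is consistent, uniformly over channels.

**Remark 5 (Source of the Failure)** For $N\gg n^2$ and $\mathcal E\gg n$, the failure in Corollary 1(b) is therefore caused by dropping the rank constraint. There is no conflict with the consistency statement in [1]. There, the dimensions and the pilot power are fixed, so $\mathcal E$ grows linearly with $N$.

## 4. EXAMPLES

### 4.1. More Observations Can Hurt

Take $m=n$, $H=I$ and white noises. Fix a block of $n$ pilots with

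$$X^TX=\operatorname{diag}(n^{3/2},n^3,\dots,n^3),$$

and extend it to length $N$ with zero pilots. The added observations are informative about $H^TH$. LS ignores them, and its error is $O(n^{-1/4})$ with high probability. For BLS, the following statements hold with probability tending to one.

- If $N\asymp n^{3/2}$, then $\mathcal E^*\asymp n^{5/4}\ll\mathcal E$. Lemma 1 gives $\psi_n<d_1\le\psi_{n+1}$, so the relaxation is tight. It is consistent by Theorem 1.
- If $N\asymp n^{5/2}$, then Theorem 2 applies with $\beta\asymp n^{-1/4}$. The first row of $H$ has norm one. Its regression estimate has norm $O(n^{-1/4})$, and its PCA estimate has norm $\Omega(n^{1/4})$.

Exact ML is consistent in both cases, by tightness in the first and by Lemma 2 in the second.

### 4.2. A Single Input

For one input, the transition can be described exactly.

**Theorem 3 (Exact Limit)** Let $m=1$, and fix $\|H\|=\gamma>0$ and $\alpha>0$. Let $n\to\infty$ with $N/n\to\infty$, $N/n^3\to0$ and $\mathcal E=\alpha\sqrt{nN}$. Then, in probability,

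$$\|\hat H^R-H/\rho\|\to0,\qquad\|\hat H^P-\rho H\|\to0,\qquad \rho=\max\Big\{1,\frac{2-\alpha}{\alpha\gamma^2}\Big\}.$$

In this regime, BLS is thus consistent exactly when $\alpha(1+\gamma^2)\ge2$. For instance, with $\gamma=1$ and $\alpha=1/2$, the two read-outs approach $H/3$ and $3H$, whereas LS approaches $H$.

For $m<n$, [1, Remark 6] also suggests reducing the outputs by PCA before solving (5). We do not analyze that variant. It has no effect when $m=n$, as in Section 4.1.

## 5. CONCLUSIONS

For $m\le n$ and growing $n$ and $N/n$, the worst-case pilot energy needed by the BLS relaxation is of order $\min\{n^2,\sqrt{nN}\}$. This is also the worst-case loss of its regression read-out with respect to LS. Hence neither the consistency of BLS nor its advantage over LS extends to all designs on which LS works. The cause is the single trace constraint, which can transfer the covariance fluctuations of all the outputs to one weak input. The sharp order for $m\gg n$ remains open.

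## 6. APPENDIX: PROOFS

We write $\hat H=\hat H^R$, except in Section 6.5. Recall that $N\ge400n$ means $\varepsilon\le1/20$.

### 6.1. Proof of Lemma 1, and Uniqueness

The matrix $Q=M^{1/2}JW^{1/2}$ satisfies $Q^TQ=I$. By (2), every $a$ with $a^TW_0a=1$ satisfies

$$\|(a,Ha)\|=1,\qquad 1-5\varepsilon\le a^TSa\le1+5\varepsilon,\qquad\|D^{1/2}(H-L)a\|\le3\varepsilon. \tag{10}$$

*Upper bound on $\psi_n$.* Suppose that $\psi_n>7\varepsilon$. The graph of $H$ has dimension $n$. By the Courant–Fischer theorem, it contains a unit vector $v_0=(a,Ha)$ with $v_0^T\Psi v_0\ge\psi_n$. Put $s=a^TSa$ and $w=a^TWa$. Then (4) and (10) give

$$s-w\ge\psi_n-9\varepsilon^2 .$$

The vector $\hat v=\tilde Ha$ lies in the range of $M$. By (4), (7) and (6),

$$s-w\le\hat v^T\Psi\hat v\le\psi_n\|\hat v\|^2\le\psi_nw .$$

Therefore $\psi_n(1-w)\le9\varepsilon^2$. But the first inequality also gives $1-w\ge\psi_n-5\varepsilon-9\varepsilon^2>1.5\varepsilon$. Then $\psi_n(1-w)>10\varepsilon^2$, a contradiction.

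*Lower bound on $\psi_1$.* Suppose that $\Psi v=-pv$ with $p>0$ and $v=(a,k)\ne0$. The lower block reads $D(k-La)=-pk$. Hence $a\ne0$, and we normalize $a^TW_0a=1$.

The same equation shows that $k$ minimizes $\|D^{1/2}(k-La)\|^2+p\|k\|^2$. Comparing with $Ha$ gives $\|v\|^2\le1+9\varepsilon^2/p$.

Since $-p<\psi_{n+1}$, (7) gives $Mv=v$. Thus $W^{1/2}a=Q^Tv$, and $a^TWa\le\|v\|^2$. Consequently,

$$1-5\varepsilon\le v^TRv=a^TWa-p\|v\|^2\le(1-p)\|v\|^2 .$$

This forces $p<1$, and then $1-5\varepsilon\le1-p+9\varepsilon^2/p$. Hence $p\le7\varepsilon$.

*The remaining bounds.* Evaluate $\Psi\succeq-7\varepsilon I$ at a unit vector $(a,Ha)$. This gives $a^TWa\le1+12\varepsilon+9\varepsilon^2\le1+13\varepsilon$. Finally, $D(\hat H-L)W^{-1/2}$ is the lower block of

$$\Psi\tilde HW^{-1/2}=\Psi M^{1/2}Q,$$

and $\|\Psi M^{1/2}\|\le7\varepsilon$ by (7). ∎

*Uniqueness.* Strict convexity of $-\log|\cdot|$ determines $W$, and hence $\Psi$. By (7), two solutions can differ only on one eigenspace of $\Psi$. Since $m\le n$, the matrix $L$ almost surely has full row rank, so no eigenvector of $\Psi$ has the form $(0,k)$. Thus $J^T$ is injective on that eigenspace. The two solutions have the same leading block, so they coincide.

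### 6.2. Proof of Theorem 1

*The bound $\sqrt{nN}$.* Fix $a$ with $a^TW_0a=1$, and put $\delta=(\hat H-H)a$ and $t=\|D^{1/2}\delta\|$. By (6) and Lemma 1,

$$\|\delta\|\le\sqrt2+1\le5/2,\qquad \|D(\hat H-L)a\|\le10\varepsilon .$$

Therefore

$$t^2=\delta^TD(\hat H-L)a+\delta^TD(L-H)a\le25\varepsilon+3\varepsilon t .$$

It follows that $t\le5\sqrt\varepsilon+3\varepsilon\le6\sqrt\varepsilon$, that is, $Nt^2\le36\sqrt{nN}$.

*The bound $n^2$.* We use the standard comparison of the cost with its value at the true parameter. By (4) and (6), the cost of $M$ is

$$\operatorname{tr}(W^{-1}S)+\log|W|+\|D^{1/2}(\hat H-L)W^{-1/2}\|_F^2+\operatorname{tr}(DZ).$$

The projector onto the graph of $H$ has cost $\operatorname{tr}\Sigma+\log|W_0|+\|\Gamma\|_F^2$. Define

$$\varphi(W)=\operatorname{tr}(W^{-1}S)-\log|W^{-1}S|-n\ge0,$$

and subtract $n+\log|S|$ from both costs. Since $x-\log(1+x)\le x^2$ on $[-1/4,1/4]$, we obtain

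$$\varphi(W)+\|D^{1/2}(\hat H-L)W^{-1/2}\|_F^2+\operatorname{tr}(DZ)\le25n\varepsilon^2+9n\varepsilon^2=\frac{34n^2}{N}. \tag{11}$$

Together with $W\preceq2W_0$, this gives

$$\|D^{1/2}(\hat H-H)W_0^{-1/2}\|\le\sqrt{68n}\,\varepsilon+3\varepsilon\le12n/\sqrt N .$$

This completes the proof of (8).

*The PCA read-out.* Let $\mathcal E\ge144\,\mathcal E^*$. If $\mathcal E^*=\sqrt{nN}$, then $\psi_n\le7\varepsilon<d_1\le\psi_{n+1}$. Hence $M$ has rank $n$ and $\hat H^P=\hat H$.

Otherwise $\mathcal E^*=n^2$, and (11) gives $z:=\operatorname{tr}Z\le34\,\mathcal E^*/\mathcal E<1/4$. The compression of $M$ to the $m$-dimensional kernel of $\tilde H^T$ has trace at most $z$. Thus the $m$ smallest eigenvalues of $M$ sum to at most $z$. Each of the $n$ largest is then at least $1-z$.

Let $MV=V\Delta$, where $V$ holds $n$ orthonormal leading eigenvectors and has blocks $V_1,V_2$. Multiplying on the left by $[-\hat H,\ I]$ gives $ZV_2=(V_2-\hat HV_1)\Delta$. Every $(a,k)$ in the range of $V$ therefore satisfies

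$$\|k-\hat Ha\|\le\frac z{1-z}\|(a,k)\|\le\frac z{1-z}\big(\|W^{1/2}a\|+\|k-\hat Ha\|\big).$$

Hence $\|k-\hat Ha\|\le3z\|W_0^{1/2}a\|$. So this range is a graph, and

$$\ell(\hat H^P)\le\ell(\hat H)+3z\le21\sqrt{\mathcal E^*/\mathcal E}.\qquad∎$$

### 6.3. Proof of Theorem 2

Put $\lambda=\psi_{n+1}>0$. The main task is to prove

$$\lambda\ge\varepsilon/4. \tag{12}$$

Assume the contrary. Let $\eta=\varepsilon/\sqrt K$ and $\chi=(1-\lambda/K)^{-1}=1+O(\eta)$. In this proof, the constants in $O(\cdot)$ are absolute and independent of $K$, and matrix errors are in spectral norm.

A subscript $s$ selects the rows of the strong inputs $2,\dots,m$, and $D_s=\operatorname{diag}(d_2,\dots,d_m)$. These blocks are empty if $m=1$. Define

$$T=W_0^{-1/2}WW_0^{-1/2},\qquad u=W_0^{-1/2}h .$$

The identity $(I+HH^T)^{-1}=I-HW_0^{-1}H^T$ gives $\|u\|^2=1-\nu$. By (2) and Lemma 1,

$$\|(L_s-H_s)W_0^{-1/2}\|\le3\eta,\qquad\|(\hat H_s-L_s)W_0^{-1/2}\|\le10\varepsilon/K .$$

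Since $\|H_sW_0^{-1/2}\|\le1$, it follows that

$$W_0^{-1/2}(I+B^TB)W_0^{-1/2}=I-uu^T+O(\eta)\qquad\text{for }B\in\{L_s,\hat H_s\}. \tag{13}$$

*Step 1: many eigenvalues of $T$ are large.* The matrix $\Psi-\lambda I$ has at most $m-1$ positive eigenvalues. The same holds after deleting the coordinate $e$, which leaves

$$\begin{bmatrix}S+L^TDL-W-\lambda I&-L_s^TD_s\\-D_sL_s&D_s-\lambda I\end{bmatrix}.$$

The lower right block is positive definite of order $m-1$, so its Schur complement is negative semidefinite. Using $L^TDL\succeq L_s^TD_sL_s$, we get

$$W\succeq S-\lambda\big(I+L_s^TD_s(D_s-\lambda I)^{-1}L_s\big)\succeq S-\lambda\chi\,(I+L_s^TL_s).$$

By (13), $T\succeq\Sigma-(\varepsilon/2)I$ when $K$ is large. Thus $T\succeq(1-6\varepsilon)I$. By $\mathcal B$, at least $n/6$ eigenvalues of $T$ exceed $1+\varepsilon/2$.

*Step 2: at most one eigenvalue is small.* By (6), $W\succeq I+\hat H_s^T\hat H_s$. By (13), all but one of the eigenvalues of $T$ are then at least $1-O(\eta)$. Combining this with Step 1,

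$$\operatorname{tr}T^{-1}\le n-\frac{n\varepsilon}{18}+O(n\eta)+O(\varepsilon). \tag{14}$$

*Step 3: the trace constraint.* Write $M=\sum_j\mu_jv_jv_j^T$ with $\mu_j>0$, where the $v_j=(a_j,k_j)$ are orthonormal eigenvectors of $\Psi$. Their eigenvalues $l_j$ are at most $\lambda$. The strong rows of the eigenvector equation read

$$(D_s-l_jI)k_{j,s}=D_sL_sa_j,$$

so $\|k_{j,s}\|\le\chi\|L_sa_j\|$. Moreover, $\sum_j\mu_ja_ja_j^T=W^{-1}$ and $e^TMe\le1$. Therefore

$$n=\operatorname{tr}M\le1+\chi^2\operatorname{tr}\big(W^{-1}(I+L_s^TL_s)\big)\le1+\operatorname{tr}T^{-1}-u^TT^{-1}u+O(n\eta),$$

where we used (13) and $\|T^{-1}\|\le2$. Lemma 1 gives $u^TT^{-1}u\ge1-\nu-13\varepsilon$. With (14), we conclude that

$$\frac{n\varepsilon}{18}\le\nu+O(\varepsilon)+O(n\eta)=n\varepsilon\cdot O(K^{-1/2}).$$

This is false for a sufficiently large absolute constant $K$, which proves (12).

*Step 4: the weak input saturates.* We have $d_1=\beta\varepsilon/\omega\le\varepsilon/8$. By (3) and $\mathcal E\ge n$,

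$$\|(\Psi-d_1I)e\|=d_1\|L^Te_1\|\le4d_1\sqrt\omega .$$

Let $\Pi$ project onto the eigenspaces of $\Psi$ with eigenvalues at least $\lambda$. By (12),

$$\|\Pi e\|\le\frac{4d_1\sqrt\omega}{\lambda-d_1}\le\frac{32\beta}{\sqrt\omega}=:\kappa .$$

By (7), $I-M=(I-M)\Pi$. Hence $\|(I-M)e\|\le\kappa$, and the three bounds in (9) follow in turn.

First, $\hat h^R=-WJ^T(I-M)e$ and $\|W\|\le2\omega$. So $\|\hat h^R\|\le2\omega\kappa$.

Second, let $P$ project onto the graph of $\hat H^P$. The unit eigenspace of $M$ has dimension at most $n$, so this graph contains it. Thus $I-P\preceq\Pi$. The vector $(-\hat h^P,e_1)$ is orthogonal to the graph, and therefore

$$\frac1{1+\|\hat h^P\|^2}\le e^T(I-P)e\le\kappa^2 .$$

Third, $M-FMF=2(er^T+re^T)$, where $r=-(I-ee^T)(I-M)e$. Its Frobenius norm is $2\sqrt2\,\|r\|\le2\sqrt2\,\kappa$. ∎

### 6.4. Proof of Corollary 1

Part (a) follows from Theorem 1.

For the channel in (b), we have $\nu=1/\omega\le n\varepsilon/K$ and $\|h\|=\gamma\ge\sqrt{\omega/2}$. Since $n\varepsilon\sqrt{nN}=n^2$,

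$$\beta=\max\Big\{\frac{2\mathcal E}{\sqrt{nN}},\frac{K\mathcal E}{n^2}\Big\}\le\frac{K\mathcal E}{\mathcal E^*}.$$

Thus (b) follows from (9) and (3).

For (c), the error in the original coordinates is $A_1(\hat H-H)A_2$, where $A_1$ and $A_2$ undo the whitening and the rotation. By (2),

$$\mathrm{MSE}_{LS}=\|A_1(X^TX)^{-1/2}\|_F^2\,\|W_0^{1/2}A_2\|_F^2 . \tag{15}$$

The upper bound now follows from (8).

For the lower bound, take the whitened system of (b) with $\mathcal E=\mathcal E^*/(256K)$. This energy eventually exceeds $n$, and $\beta\le1/256$. By (9),

$$(\hat H_{11}-\gamma)^2\ge(2^{-1/2}-1/4)^2\,\omega\ge\omega/5 .$$

Choose $C_u=\operatorname{diag}(1,n,\dots,n)$ and $C_n=\operatorname{diag}(1,1/n,\dots,1/n)$, so that $A_1=C_u^{-1/2}$ and $A_2=C_n^{1/2}$. The $(1,1)$ entry is unchanged, while (15) is at most $(2/\mathcal E)(2\omega)$. The ratio is therefore at least $\mathcal E/20$.

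If $N\ge n^5$, use white noises and $H=\gamma e_1e_1^T$ instead. The values of $\nu$, $\omega$ and $\beta$ are the same. Now $\omega\ge n$ and $m\mathcal E\le N$, so (15) is again at most $4\omega/\mathcal E$. ∎

### 6.5. Proof of Lemma 2

Work on $\mathcal A$. Let $\hat H$ be an ML estimate with first row $\hat h^T$, and let $W=I+\hat H^T\hat H$. Define $T$ and $u$ as in Section 6.3, and put $\hat u=W_0^{-1/2}\hat h$.

The derivation of (11) only compares a cost with that of the true channel. It therefore applies to $\hat H$, with $Z=0$. Its right-hand side tends to zero. From $\varphi(W)\to0$ and $\|\Sigma-I\|\to0$ we get $\|T-I\|\to0$. The second term of (11), together with $d_i\ge1$ for $i\ge2$, then gives $\|(\hat H_s-H_s)W_0^{-1/2}\|\to0$.

Consequently $T=I-uu^T+\hat u\hat u^T+o(1)$. Thus $\|\hat u\hat u^T-uu^T\|\to0$, which implies

$$\min\{\|\hat u-u\|,\|\hat u+u\|\}\to0 .$$

Negating $\hat h$ preserves $W$ and changes the cost by $4d_1\hat h^TW^{-1}L^Te_1$. By optimality, this change is nonnegative. By (3), $W_0^{-1/2}L^Te_1=u+o(1)$, so $\hat u^Tu\ge-o(1)$. Hence $\|\hat u-u\|\to0$, and $\ell(\hat H)\to0$. ∎

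### 6.6. Proof of Theorem 3

By [6, 7], we may work on events of probability tending to one on which three properties hold: $\mathcal A$ occurs, $\|\Sigma\|\le1+(2+o(1))\varepsilon$, and the spectral distribution of $(\Sigma-I)/\varepsilon$ approaches the semicircle law.

Write $d=d_1=\alpha\varepsilon$ and $b=L^T$. By (3), $b=h+o(1)$. Let $\lambda=\psi_{n+1}$, which is now the largest eigenvalue of $\Psi$. Since $b\ne0$, we have $\lambda>d$. Define

$$\theta=\frac d{\lambda-d},\qquad A=S-\lambda I+d(1+\theta)bb^T,\qquad U=I-W^{-1}\succeq0 .$$

*Form of the solution.* The Schur complement of $d-\lambda$ in $\Psi-\lambda I\preceq0$ is $A-W$. Hence $W\succeq A$. The kernel of $\Psi-\lambda I$ consists of the vectors $(a,-\theta b^Ta)$ with $(W-A)a=0$. By (7), it contains the range of $I-M$. Therefore

$$I-M=\begin{bmatrix}I\\-\theta b^T\end{bmatrix}U\begin{bmatrix}I&-\theta b\end{bmatrix},\qquad(W-A)(W-I)=0. \tag{16}$$

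Both factors in the last product are positive semidefinite, so $W-I$ is the positive part of $A-I$. Since $\operatorname{tr}(I-M)=1$, eq. (16) also gives

$$\operatorname{tr}U+\theta^2b^TUb=1,\qquad\hat H^R=\theta b^T(W-I). \tag{17}$$

*Location of $\lambda$.* We have $W\succeq S-\lambda I$. The eigenvalues of $S$ dominate those of $\Sigma$, because $W_0\succeq I$. Suppose that $\lambda\le(2-\delta)\varepsilon$ along a subsequence, for a fixed $\delta>0$. Then a positive fraction of the eigenvalues of $W$ exceed $1+\delta\varepsilon/2$. Since $n\varepsilon\to\infty$, this gives $\operatorname{tr}U\to\infty$, contradicting (17). Hence

$$\lambda\ge(2-o(1))\varepsilon. \tag{18}$$

Suppose next that $\lambda\ge\delta$ along a subsequence. Then $\theta\to0$ and $A=W_0-\lambda I+o(1)$. Eventually $A$ has at most one eigenvalue above one, and that eigenvalue is at most $1+\gamma^2$. So $\operatorname{tr}U\le\gamma^2/(1+\gamma^2)$, again contradicting (17). Hence $\lambda\to0$.

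*Limit of $\theta$.* From $S-\lambda I\preceq W\preceq(1+13\varepsilon)W_0$ we obtain, in spectral norm,

$$W=W_0+o(1),\qquad U=\frac{hh^T}{1+\gamma^2}+o(1).$$

Put $\tau=\operatorname{tr}U-\|U\|\ge0$. By (17), $\theta$ is bounded and

$$\theta^2\gamma^4=1-(1+\gamma^2)\tau+o(1). \tag{19}$$

Let

$$q=\frac1{\theta\gamma^2}=\frac{\lambda/\varepsilon-\alpha}{\alpha\gamma^2}.$$

Eqs. (18) and (19) give $q\ge\rho-o(1)$. For the reverse inequality there are two cases.

If $\tau=0$, then (19) gives $q=1+o(1)\le\rho+o(1)$.

If $\tau>0$, then $A$ has at least two eigenvalues above one. So $a^TAa>1$ for some unit vector $a\perp h$. For this vector, $a^TSa\le\|\Sigma\|$ and $d(1+\theta)(b^Ta)^2=o(\varepsilon)$. Thus $\lambda\le(2+o(1))\varepsilon$, and again $q\le\rho+o(1)$.

Therefore $q\to\rho$.

*The read-outs.* By (17), $\hat H^R=\theta\gamma^2h^T+o(1)=H/\rho+o(1)$. By (16),

$$I-M=\frac{\zeta\zeta^T}{1+\gamma^2}+o(1),\qquad\zeta=(h,-1/\rho).$$

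The eigenvector of $M$ with the smallest eigenvalue is thus asymptotically parallel to $\zeta$. The orthogonal complement of $\zeta$ is the graph of $\rho H$, and its last coordinate is bounded away from zero. Hence $\hat H^P=\rho H+o(1)$. ∎
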